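# THE MONOTONE HIRSCH BOUND FOR MAXIMAL FLOW THROUGH NETWORKS WITH POSITIVE GAINS

Claude

*Autonomous unpublished manuscript*

The monotone form of Hirsch's conjecture asserts that a linear program with $r$ equations and a finite optimum can be solved from any feasible basis in $r$ pivots, none of which worsens the objective. It is false in general. This paper proves it for the maximal-flow problem in networks with positive gains, each capacity counting as one equation. The same argument proves it for minimum-cost flow without gains, and hence for the transportation problem. The bound cannot be lowered. We also obtain a diameter bound of $2r$ for machine-loading polytopes, and for bounded flow polytopes with positive gains when surplus may be discarded at every node. The pivots are chosen as follows:

1. Compute a tree of best routes, to be used as a guide.
2. In a piece of what remains of the starting basis, find the node at which flow is worth most, and feed that node along the guide.
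3. Repeat with the piece that breaks off. No branch brought in ever leaves again.

Computing the guide is itself a flow problem, so the results bound the number of pivots needed and do not give a faster algorithm. Negative gains, and monotone paths for arbitrary costs combined with gains, are not covered.

---

SPECIAL STRUCTURE can help the simplex method in two ways. It can make each pivot cheap, and it can make few pivots sufficient. For the networks with gains introduced by Jewell [7], the first advantage has long been exploited. Much less is known about the second.

The classical standard for "few" is the one Hirsch proposed to Dantzig [5]: one pivot for each equation. No rule can do better, since the starting and optimal bases may have no variable in common. To meet this standard in the worst case, a rule must never discard a variable that it has brought in.

This paper shows that the standard can be met, without ever losing ground in the objective, for Jewell's maximal-flow problem with positive gains. The obstacle is the feature that distinguishes his networks: a loop may either create or destroy flow, and the two cases move the rest of the basis in opposite directions. We give a labelling rule under which every loop that drives a pivot either creates flow or conserves it.

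## FLOW PROBLEMS

A NETWORK has nodes $0,1,\dots,N$. A branch $e$ carrying flow $X_e$ removes $X_e$ from its tail and delivers $K_eX_e$ to its head. **All gains $K_e$ are positive.** A branch may have only a head (an *inlet*) or only a tail (an *outlet*), and parallel branches are allowed. The net inflow at node $i$ is

$$g_i(X)=\sum_{e\text{ into }i}K_eX_e-\sum_{e\text{ out of }i}X_e .$$

The constraints are

$$g_i(X)=b_i\quad(i=1,\dots,N),\qquad 0\le X_e\le M_e , \tag{1}$$

where the $b_i$ are arbitrary and capacities may be infinite. We assume that the $N$ equations are linearly independent. If $m$ capacities are finite, the standard form of (1), with slack variables, has

$$r=N+m$$

equations. Two problems will be treated together.

*Problem I (maximal flow with gains).* Maximize $g_0(X)$ subject to (1).

*Problem II (minimum-cost flow without gains).* Every branch has two ends and gain 1. Minimize $\sum C_eX_e$ subject to (1), for arbitrary costs $C_e$.

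Jewell maximizes the flow out of node 0. Reversing every branch and inverting its gain turns that version into Problem I.

A *loop* is a cycle of two-ended branches, with directions disregarded. Its gain is the product of the gains of its forward branches divided by that of its backward branches. Its cost is the corresponding signed sum. A directed loop of gain greater than 1 is *generating*.

Capacities can be removed in the usual way. Replace a branch $e$ of capacity $M_e$ by a new node $k$, with $b_k=-M_e$, and two uncapacitated branches out of $k$. One goes to the head of $e$, has the gain and cost of $e$, and carries $X_e$. The other goes to the tail of $e$, has gain 1 and cost 0, and carries $M_e-X_e$. If an end of $e$ is missing, the corresponding new branch is an outlet. Add $M_e$ to the requirement at the tail of $e$; if the tail is node 0, then $g_0$ changes by a constant.

These changes are row operations on the standard form. They preserve bases, pivots, and the gains and costs of loops. In the algorithm and its proof we therefore take the network to be uncapacitated, with $N=r$.

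## SHORT PIVOT SEQUENCES

A BASIS and a nonbasic variable $f$ determine a unique *direction* $Z$. It satisfies the homogeneous equations, has $Z_f=1$, and vanishes on the other nonbasic variables. A *pivot* brings in $f$ and removes a variable that attains the minimum ratio.

The pivot is *improving* if $Z$ strictly improves the objective, and *neutral* if $Z$ leaves it unchanged. At a degenerate basis the step may have length zero. A feasible basis is *optimal* if it has no improving direction.

**THEOREM 1.** *Suppose Problem I has a finite optimum. From every feasible basis, an optimal basis can be reached in at most $r$ pivots, each improving or neutral. No variable that enters the basis leaves it later. If no loop has gain exactly 1, every pivot is improving.*

**THEOREM 2.** *Suppose Problem II has a finite optimum. From every feasible basis, an optimal basis can be reached in at most $r$ pivots, each improving or neutral. No variable that enters the basis leaves it later. If no loop has cost exactly 0, every pivot is improving.*

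Neither theorem assumes boundedness or nondegeneracy. In geometric terms they give the following.

**COROLLARY.** *Suppose Problem I or II has a finite optimum, and its feasible polyhedron has dimension $d$ and $\varphi$ facets. Every vertex is joined to an optimal vertex by a path of at most $\varphi-d$ edges along which the objective never worsens.*

The bounds are attained. Give each of $N$ nodes one unit of supply and two branches into node 0, one better than the other. If the starting basis consists of the worse branches, all $N$ must be replaced.

The third theorem involves no objective. In its statement, branches at node 0 are regarded as inlets and outlets. Call a node *trapped* if no directed path of uncapacitated branches leads from it through an uncapacitated outlet.

**THEOREM 3.** *The polyhedron (1) has diameter at most $2r$ in each of the following cases.*

*(a) It is bounded, and every loop all of whose nodes are trapped has gain 1.*

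*(b) All $b_i$ are zero, and every directed loop has gain less than 1.*

*In both cases some vertex is within distance $r$ of all the others.*

Case (a) includes every bounded problem in which the equations of (1) are relaxed to $g_i(X)\ge b_i$, since each surplus variable is an uncapacitated outlet.

## SOLUTION TECHNIQUES

NO STATEMENT of this kind holds for all linear programs. Klee and Walkup [9] refuted the Hirsch bound for unbounded polyhedra. Todd [13] refuted its monotone form for polytopes, and Santos [11] refuted it for polytopes without any monotonicity requirement.

For networks without gains, Orlin [10] and Tarjan [12] gave polynomial primal simplex algorithms. Their pivot bounds are far from linear, but their rules need no advance knowledge of the optimum. Borgwardt, De Loera, and Finhold [1] proved the Hirsch bound for the diameter of network-flow polytopes, using paths that take no account of an objective. The monotone bound was proved for transportation problems with two sources in [2]. To our knowledge it has remained open for general transportation problems.

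For networks with gains, strongly polynomial algorithms that are not simplex methods are due to Végh [15] for maximal flow, and to Dadush, Koh, Natura, Olver, and Végh [4] for arbitrary costs. Goldfarb, Jin, and Lin [6] gave a polynomial dual simplex method for maximal flow. Kalai [8] bounded the diameter of all flow polyhedra with gains by a polynomial of degree about 31. Dadush, Kober, and Koh [3] obtained a polynomial of lower degree for circuit walks, which need not follow edges.

The closest earlier work is [1], and three ideas are taken from it:

- The branches of a target tree are inserted at each node in a fixed order, with the branch toward the root last.
- Some inserted branches are kept in the basis by their orientation relative to a moving node.
- The others are kept there by a comparison with the target flow.

The use of auxiliary node prices with a moving root also appears in [10]. The correspondence between costs and logarithms of gains is Truemper's [14].

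The principal new idea is the choice of the node at which to insert. Each piece of the starting basis is fed at its *highest* node, in a sense defined below, and that node remains highest when the piece later splits. This one choice makes the path monotone and also controls the gains of its loops.

## THE GUIDE SUBROUTINE

FOR THE present, assume that $b$ is *generic*, meaning that it avoids a finite set of hyperplanes determined by the network. The hyperplanes are specified in Appendix A, and the assumption is removed in Appendix B.

In Problem I the subroutine changes the unit of flow at each node other than 0. This alters the individual gains, but not the bases, the pivots, or the gains of loops. From now on the new units are used. The *defect* of a two-ended branch is

$$D_e=\begin{cases}-\log K_e&\text{in Problem I},\\ \text{its reduced cost at a fixed optimal basis}&\text{in Problem II}.\end{cases}$$

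The subroutine divides the nodes into a set $U$, containing 0, and a set $R$ of nodes that can be supplied without limit. It returns a *guide* with the following properties.

**G1.** Each node of $R$ has a designated incoming branch. That branch is either an inlet, or has its tail in $R$ and gain greater than 1.

**G2.** A spanning tree $F$ of $U$ is given, rooted at 0. Besides real branches, it may contain *artificial* branches directed into 0. The real branches of $F$ have defect zero. Every real two-ended branch with its tail in $U$ has nonnegative defect.

**G3.** A flow $X^*$ is given that is positive on $F$, zero elsewhere, and satisfies the equations at the nodes of $U\setminus\{0\}$. In Problem I, $g_0(X^*)$, counted over real branches only, is at least the optimal value. In Problem II, $R$ is empty and $F$ is an optimal basis.

Artificial branches are used only in the proof. They never enter a basis.

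The guide gives each node an ordered *list*:

- A node of $R$ lists its designated branch.
- A node of $U$ first lists, in any order, the real branches of $F$ that are directed into it from its children.
- A node of $U$ other than 0 then lists its *parent branch*, the branch of $F$ joining it to its parent, whichever way that branch is directed.

A branch therefore occurs in two lists only if it is directed from a child to its parent.

## THE PIVOTING ALGORITHM

EVERY BASIC branch is either *old* or *held* by one of its ends. At the start all are old, and no branch ever becomes old later.

Consider the connected components formed by all the nodes and the old branches, with inlets and outlets attached to their nodes. The columns of a basis are independent, so a component with $k$ nodes has $k-1$ or $k$ branches. In the first case it is a tree, and we call it an *open piece*. In the second case we call it a *closed piece*. Signed flows on a closed piece can produce any prescribed net inflows at its nodes. The piece containing node 0 is open, because the columns stay independent when row 0 is omitted.

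On an open piece, define *heights*, up to an additive constant, by

$$h_j=h_i+D_e\qquad\text{for each old branch $e$ from $i$ to $j$}. \tag{2}$$

A node of an open piece is *eligible* if it has the greatest height in that piece, and either belongs to $R$ or has no outgoing old branch. Each open piece will have one eligible node as its *leader*. A leader keeps this role permanently. One leader is *active*, and each of the others holds one branch.

**Step 1.** Declare every branch of the starting basis old. There is exactly one open piece. Appoint an eligible node as its leader, and make it active.

**Step 2.** Let $v$ be the active leader. If it has used up its list, stop. Otherwise let $f$ be the next branch on its list. Go to Step 3, 4, or 5 according as $f$ is held, old, or nonbasic.

**Step 3 (transfer).** Node $v$ takes $f$ from its holder, and the former holder becomes active. Return to Step 2.

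**Step 4 (promotion).** The branch $f$ ceases to be old and is held by $v$. Go to Step 6.

**Step 5 (pivot).** Bring $f$ into the basis, held by $v$. Remove the branch selected by the ratio test, which will always be an old branch. Go to Step 6.

**Step 6.** Exactly one open piece now has no leader. Appoint an eligible node as its leader, make it active, and return to Step 2.

Only Step 5 changes the basis.

## COMPUTATIONAL EXTENSIONS

PRICES MAY be attached to any number of boundary flows. An outlet earning $p>0$ per unit is a branch into node 0 with gain $p$. An inlet costing $p>0$ per unit delivered is a branch out of node 0 with gain $1/p$. Theorem 1 thus covers the maximization of sales less purchases. Concave piecewise-linear gains in Problem I, and convex piecewise-linear costs in Problem II, can be modelled by parallel branches; each added capacity adds one to $r$.

For rational data the pivot sequence can be produced in polynomial time. The guide requires one linear program and searches for generating loops. The perturbation in Lemma 8 may be taken as $(\delta,\delta^2,\dots,\delta^N)$. By the usual determinant bounds, $\delta$ and the small constants of Appendix A need only polynomially many digits. Heights are compared as products of gains, so no logarithms are evaluated. Since the lists have total length at most $2N$, Step 2 is performed at most $2N+1$ times.

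## PROBLEM EXAMPLES

IN THE *transportation problem* with $p$ sources and $q$ destinations, Theorem 2 gives at most $p+q-1$ pivots from any feasible basis, with no increase in cost at any step.

In the *machine-loading problem*, $p$ machines with limited hours must produce fixed quantities of $q$ parts, at rates depending on both machine and part. The idle time of a machine is an outlet. Only the part nodes are trapped, and no branch joins two of them. By Theorem 3(a), the polytope has diameter at most $2(p+q)$. If each machine is charged at its own hourly rate, minimizing cost is an instance of Problem I, and $p+q$ monotone pivots suffice.

For a small instance, let machines 1 and 2 each have 10 hours, and let 8 units each of parts 3 and 4 be required. Branches $(1,3)$ and $(2,4)$ have gain 2. Branches $(1,4)$ and $(2,3)$ have gain 1, as do the idle-time branches $(1,0)$ and $(2,0)$.

Start from the basis $(1,4),(2,3),(1,0),(2,0)$, which leaves 4 idle hours. The guide is $(1,3),(2,4),(1,0),(2,0)$, and nodes 3 and 4 are highest. One run makes the following pivots.

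| Active leader | Enters | Leaves | Idle hours |
|---|---|---|---|
| 3 | (1,3) | (1,0) | 6 |
| 4 | (2,4) | (2,3) | 9 |
| 0 | (1,0) | (1,4) | 12 |

Two transfers and a promotion then finish the run. As branch $(1,0)$ shows, a branch of the starting basis may leave and return once.

*Financial budgeting* with positive conversion rates, where final cash is maximized, is an instance of Problem I. A *warehouse with evaporation* over a finite horizon has no directed loops. If it starts empty and its purchases and sales are subject only to upper limits, Theorem 3(b) applies.

The method has limits. When costs and gains are both arbitrary, a loop can save money while destroying flow, and the highest node for cost need not be the highest for gain. We therefore have no linear monotone bound for Jewell's full optimal-flow problem. Nor have we a linear diameter bound for every network with gains. Both questions are left open.

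## APPENDIX A: THE GUIDE SUBROUTINE

THE VECTOR $b$ is called generic if no basic solution of (1), or of the auxiliary problem in Step 2 below, has a basic variable equal to zero. This excludes finitely many hyperplanes.

For Problem II, take any optimal basis as $F$ and its flow as $X^*$. Properties G1–G3 are immediate. For Problem I, proceed as follows, starting in the original units.

**1. Nodes with unlimited supply.** Let $R$ consist of the nodes that can be reached by a directed path from an inlet or a generating loop, and let $U$ consist of the others. Node 0 lies in $U$, since otherwise the objective would be unbounded. Every branch into a node of $U$ has its tail in $U$, and there is no generating loop within $U$.

Give each node $v$ of $R$ a designated branch and a positive weight $W_v$ by repeating the following two operations.

(a) If an untreated node $v$ has an inlet, designate it and choose any $W_v>0$. If instead $v$ has an incoming branch $e$ from a treated node $u$, designate $e$ and choose $W_v>W_u/K_e$.

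(b) If (a) does not apply and untreated nodes remain, some generating loop consists entirely of untreated nodes. Designate its branches. Since their gains have product greater than 1, weights can be chosen with $K_eW_j>W_i$ on each of its branches $e=(i,j)$.

**2. The auxiliary problem.** Keep the nodes of $U$, their requirements, and the branches with both ends in $U$. From each node of $U\setminus\{0\}$, add an artificial branch into 0 with gain $\eta>0$. Maximize the total inflow at 0. The constraints do not depend on $\eta$.

Any feasible flow of Problem I yields a feasible auxiliary flow. At each node of $U\setminus\{0\}$, move the flow on its deleted outgoing branches to its artificial branch. The inflow $g_0$ over real branches does not decrease.

For small $\eta$, the auxiliary network has no generating loop. Shortest-path distances for the lengths $-\log K_e$ then give positive weights satisfying

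$$K_eW_j\le W_i\quad\text{on every branch }e=(i,j),\qquad W_0=1. \tag{3}$$

These are the dual constraints, so the auxiliary optimum is finite. The real inflow $g_0$ is at most the auxiliary objective, and is therefore bounded above as well. There are finitely many vertices. Hence, for small enough $\eta$, an optimal vertex also maximizes $g_0$.

**3. The tree.** Let $F$ be an optimal auxiliary basis, $X^*$ its flow, and $W$ its dual solution. Then (3) holds, with equality on $F$. The artificial branches give $W_i\ge\eta>0$ for $i\ne0$.

A loop in $F$ would therefore have gain 1, and its columns would be dependent. So $F$, which has $|U|-1$ branches, is a spanning tree of $U$. Genericity makes $X^*$ positive on $F$, and G3 follows from Step 2.

**4. The change of units.** Multiply all weights on $R$ by one small positive constant, so that $K_eW_j\le W_i$ on every branch from $U$ into $R$. Count one old unit at node $i$ as $W_i$ new units. The gain of $e=(i,j)$ becomes $K_eW_j/W_i$, and G1 and G2 follow.

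## APPENDIX B: PROOF OF THE PIVOTING ALGORITHM AND THE THEOREMS

WE SHOW by induction that the following statements hold at each visit to Step 2.

**I1.** The basis consists of the old branches and the held branches, and each held branch has one holder.

**I2.** The leaders are eligible, and there is exactly one in each open piece. The active leader holds nothing. Every other leader holds exactly the last branch that it took from its list.

**I3.** Any branch that a leader has taken and no longer holds is held by one of its children.

Call a leader in $U$ *settled* if every real branch of $F$ directed into it from a child is held by that child. By I3, a leader is settled once it reaches its parent branch on its list. Node 0 is settled if it is active and has used up its list.

Lemmas 1–5 establish the induction. Lemmas 6 and 7 identify the final basis, and Lemmas 8 and 9 remove the genericity assumption.

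### Proof

**LEMMA 1.** *Every open piece has an eligible node. Initially there is one open piece. When a branch ceases to be old, the existing leaders remain eligible in distinct open pieces, and exactly one open piece has no leader.*

Start at a node of greatest height. As long as the current node lies in $U$ and has an outgoing old branch, follow that branch. By G2 and (2), the height stays greatest. The piece is a tree, so the walk ends, and it ends at an eligible node.

The number of open pieces is $N+1$ minus the number of old branches. It is therefore 1 initially, and it increases by 1 at each deletion. A connected part of an open piece is open and inherits its heights, so the existing leaders remain eligible.

**LEMMA 2.** *Let $X$ be a feasible flow supported on old and held branches, and put $X_e=0$ on artificial branches. Let $v\ne0$ be settled, with parent branch $f$. Then*

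$$X_f\ge X_f^*\ \text{ if $f$ is directed out of $v$},\qquad X_f\le X_f^*\ \text{ if $f$ is directed into $v$}.$$

*If node 0 is settled, then $g_0(X)\ge g_0(X^*)$.*

Use induction from the leaves of $F$ toward the root. Let $v$ be settled. We check that every real branch $e$ at $v$, other than its parent branch, contributes a nonnegative term to $g_v(X)-g_v(X^*)$.

(i) Suppose $e\in F$ is directed into $v$ from a child. The child holds $e$ as its parent branch, and so is settled. By induction, $X_e\ge X_e^*$.

(ii) Suppose $e\in F$ is directed from $v$ to a child. It is not old, because $v$ is eligible and lies in $U$. If it is not held, then $X_e=0\le X_e^*$. If it is held, the holder is the child, the only node that lists it. The child is then settled, and induction gives $X_e\le X_e^*$.

(iii) Suppose $e\notin F$. Then $X_e^*=0$. It is not held, since designated branches do not meet $U$. If $X_e>0$, then $e$ is old, and so is directed into $v$.

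For $v=0$ these are all the terms. For $v\ne0$ the terms sum to zero once the parent branch is included. The term of the parent branch is therefore nonpositive, as asserted.

**LEMMA 3.** *In Step 2, if $f$ is directed out of $v$, then $f$ is real and is held by the parent of $v$. If $f$ is directed into $v$, it is old or nonbasic.*

In the first case $f$ is the parent branch of $v$, so $v$ is settled. Lemma 2, applied to the current basic solution, gives $X_f\ge X_f^*>0$. Thus $f$ is real and basic. It is not old, since $v$ is eligible. It must be held by the only other node that lists it, which is the parent.

In the second case, the only other node that could list $f$ is a child of $v$ at the tail of $f$. By the first case, applied at earlier steps, that child could have obtained $f$ only from $v$. But $v$ is reaching $f$ for the first time.

It follows that every transfer passes a branch from a parent to a child, and that no node ever loses its own parent branch or its designated branch. So Step 3 preserves I1–I3. By Lemma 1, Step 4 followed by Step 6 does so too.

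**LEMMA 4.** *In Step 5, the direction $Z$ is improving or neutral, and has a negative component. On each held branch it moves flow toward the holder or not at all. That is, $Z_e\ge0$ if $e$ is directed into its holder, and $Z_e\le0$ otherwise. A neutral direction is supported on a loop of gain 1 in Problem I, or of cost 0 in Problem II.*

Regard $f$ as already held by $v$. Every leader then holds one branch, and these branches are distinct. For each node $u$ we construct a signed flow $Y^u$ that delivers one unit to $u$. It withdraws an amount $\rho_u\in[0,1]$ at a node $s(u)$ and has no other net effect.

If $u$ lies in a closed piece, deliver the unit using the branches of that piece, and put $\rho_u=0$.

Otherwise let $\ell$ be the leader of the piece containing $u$. Deliver the unit from $\ell$ along the old path between them, using negative flow on branches traversed backward. In Problem I this requires $\exp(h_u-h_\ell)\le1$ units at $\ell$, by (2). In Problem II it requires one unit. Bring that amount to $\ell$ over the branch that $\ell$ holds.

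If this branch is an inlet, put $\rho_u=0$. If not, let $s(u)$ be its other end and $\rho_u$ the amount withdrawn there. By G1 and G2, we have $\rho_u\le1$, with strict inequality when $\ell\in R$. Note that $s(u)$ depends only on the piece containing $u$.

Now put $u_0=0$ and $u_{k+1}=s(u_k)$, stopping if $\rho_{u_k}=0$. The sequence either stops or becomes periodic.

*Case A: the sequence stops, or the product of the $\rho$'s over a period is less than 1.* This occurs only in Problem I. The sum

$$Y=Y^{u_0}+\rho_{u_0}Y^{u_1}+\rho_{u_0}\rho_{u_1}Y^{u_2}+\cdots$$

is finite or converges geometrically. Its net inflows telescope, so that $g_0(Y)=1$ and $g_i(Y)=0$ for $i\ne0$. Thus $Y$ improves the objective. It has a negative component, because the optimum is finite.

*Case B: every $\rho$ in the period equals 1.* Let $Y$ be the sum of the $Y^{u_k}$ over one shortest period. All its net inflows vanish. The pieces visited in the period are distinct, and their leaders lie in $U$. Hence $Y$ is a nonzero flow around a single loop of gain 1, made up of old paths and distinct branches of $F$.

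Since $F$ is a tree, at least one of the old paths is nonempty. Its first branch is directed into the leader, by eligibility, and is traversed away from the leader. So $Y$ is negative on that branch.

In Problem I this $Y$ is neutral. In Problem II, the cost of a circulation may be computed from reduced costs. The held branches contribute zero, and an old path from $\ell$ to $u$ contributes $h_u-h_\ell\le0$. The cost of $Y$ is therefore nonpositive.

In both cases $Y$ is a nonzero solution of the homogeneous equations, supported on the basis together with $f$. So $Y_f\ne0$. By construction, $Y$ moves flow on held branches only toward their holders. Lemma 3 shows that $f$ is directed into $v$, and hence $Y_f>0$. Thus $Z=Y/Y_f$, and all the assertions follow.

**LEMMA 5.** *In Step 5 a leaving branch exists, and it is old.*

It exists because $Z$ has a negative component. A held branch directed into its holder has $Z_e\ge0$ and cannot leave.

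A held branch directed out of its holder is the parent branch of a settled node. The flow $X'$ at the end of the step is feasible, and is supported on the old and held branches, including $f$. Lemma 2 gives $X'_e\ge X_e^*>0$, so this branch cannot leave either.

By Lemma 1, Step 5 followed by Step 6 now preserves I1–I3. The induction is complete.

**LEMMA 6.** *The algorithm stops after at most $N$ pivots, with node 0 settled. In Problem I the final basis is optimal.*

Every pass uses one list entry, so the algorithm stops. A branch that enters stays held, by Lemma 5, and belongs to the final basis. There are consequently at most $N$ pivots.

By Lemma 3, a node other than 0 never loses the last branch on its list. So the leader that stops the algorithm is node 0, and it is settled.

In Problem I, Lemma 2 and G3 show that the final flow is optimal. Its basis is nondegenerate, and therefore has no improving direction.

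**LEMMA 7.** *If $R$ is empty and $F$ is an optimal basis of the problem itself, the final basis is $F$. In particular, the final basis in Problem II is optimal.*

The final flow has $g_0(X)=g_0(X^*)$. In Problem I this holds because both flows are optimal. In Problem II both sides equal $-\sum b_i$.

Call a settled node *exact* if all the nonnegative terms (i)–(iii) in Lemma 2 vanish there. Node 0 is exact.

Let $v$ be exact, and let $e\in F$ join it to a child $w$. Then $X_e=X_e^*>0$. The arguments in (i) and (ii) show that $w$ holds $e$, so $w$ is settled. The term of $e$ in the equation at $w$ is zero, and the remaining terms are nonnegative with sum zero. Thus $w$ is exact.

Proceeding down the tree, we find that all $N$ branches of $F$ are basic.

**LEMMA 8.** *Theorems 1 and 2 hold for arbitrary $b$.*

Lemmas 4–7 prove them for generic $b$. In general, let $A$ be the matrix of the equations and $B$ the starting basis. Choose a positive vector $\varepsilon$ such that $b'=b+A_B\varepsilon$ is generic. Take it so small that every basis feasible for $b'$ is also feasible for $b$.

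The basis $B$ is feasible for $b'$. The optimum remains finite, because the recession cone is unchanged. Run the algorithm for $b'$.

All the bases visited are feasible for $b$, and the directions do not depend on the right-hand side. Each leaving branch has a negative component in its direction, and the next basis is feasible for $b$. It therefore attains the minimum ratio for $b$ as well. The final basis is feasible for $b$ and has no improving direction.

**LEMMA 9.** *Let $P$ be the polyhedron for $b$, and let $b'=b+A\varepsilon$, where $\varepsilon$ is positive on all branches and sufficiently small. Every vertex of $P$ is the basic solution, for $b$, of some basis that is feasible for $b'$. A sequence of $k$ pivots for $b'$ gives a walk of at most $k$ edges on $P$.*

For small $\varepsilon$, every basis feasible for $b'$ is feasible for $b$. The perturbed polyhedron is nonempty, since it contains $P+\varepsilon$.

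Given a vertex of $P$, take as objective the sum of the variables that vanish there. This vertex is its unique minimizer on $P$. An optimal basis for this objective and $b'$ is also optimal for $b$, and so yields the vertex.

Finally, feasible bases that differ by one pivot give equal or adjacent vertices.

**Proof of the Corollary.** Delete the branches that vanish throughout $P$, and then any redundant equations. In Problem I, deleting an equation turns the branches at its node into inlets and outlets. In Problem II, merge that node with node 0. Each problem keeps its type, and every basis now has exactly $d$ nonbasic branches.

For each of the $\varphi$ facets, select one branch whose vanishing defines it. By Farkas' lemma, each unselected variable equals, on the affine hull of $P$, a nonnegative constant plus a nonnegative combination of the selected variables.

The perturbation in Lemma 9 amounts to replacing $X\ge0$ by $X\ge-\varepsilon$ and translating. Choose $\varepsilon$ small, with $b'$ generic, and with its unselected components sufficiently large relative to its selected ones. The unselected variables are then positive throughout the perturbed polyhedron, so they are always basic.

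Start the algorithm at a basis representing the given vertex. Every entering branch is selected and belongs to the final basis. That basis contains exactly $\varphi-d$ selected branches. Lemmas 4 and 9 now give the required path.

**Proof of Theorem 3(a).** Remove the capacities as described earlier. An original node is trapped afterward exactly when it was trapped before. A new node is trapped only if its branch had two trapped ends. So the hypothesis is preserved.

Give every inlet the tail 0, and every outlet the head 0 and gain 1. This does not change the polytope. Perturb $b$ generically as in Lemma 9. Since the polytope is bounded, Problem I has an optimal basis $F$. Its dual solution $W$ satisfies (3), with equality on $F$. By (3), $W_i>0$ at every node that is not trapped.

Suppose a component of $F$ did not contain node 0. It would have as many branches as nodes, and hence a loop. Independence of the columns forces the gain of that loop to differ from 1. Equality in (3) then gives $W=0$ around the loop, so all its nodes are trapped. This contradicts the hypothesis.

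Thus $F$ is a spanning tree, and equality along its branches makes every $W_i$ positive. After the change of units by $W$, the basis $F$ is a guide with $R$ empty and no artificial branches. By Lemmas 6 and 7, every feasible basis is within $r$ pivots of $F$. Lemma 9 carries this conclusion to the original polytope.

**Proof of Theorem 3(b).** Every directed loop has positive length for the lengths $-\log K_e$. There are therefore positive weights with $K_eW_j<W_i$ on every two-ended branch $e=(i,j)$.

Give every inlet the tail 0, and take $W_0$ large enough that the same inequality holds on these branches. Give every outlet the head 0, with a gain small enough that it holds there too. Since $b=0$, every feasible flow satisfies

$$W_0\,g_0(X)=\sum_{e=(i,j)}(K_eW_j-W_i)X_e .$$

Every coefficient on the right is negative, so the zero flow is the unique optimum of Problem I. By Theorem 1, every vertex is within distance $r$ of it.

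## REFERENCES

1. S. Borgwardt, J. A. De Loera, and E. Finhold, "The Diameters of Network-Flow Polytopes Satisfy the Hirsch Conjecture," *Math. Programming* **171**, 283–309 (2018).
2. S. Borgwardt, J. A. De Loera, E. Finhold, and J. Miller, "The Hierarchy of Circuit Diameters and Transportation Polytopes," *Discrete Appl. Math.* **240**, 8–24 (2018).
3. D. Dadush, S. Kober, and Z. K. Koh, "On Circuit Diameter and Straight Line Complexity," arXiv:2602.05699 (2026).
4. D. Dadush, Z. K. Koh, B. Natura, N. Olver, and L. A. Végh, "A Strongly Polynomial Algorithm for Linear Programs with at Most Two Nonzero Entries per Row or Column," *Proc. 56th ACM Symposium on Theory of Computing* (2024).
5. G. B. Dantzig, *Linear Programming and Extensions*, Princeton University Press, Princeton, 1963.
6. D. Goldfarb, Z. Jin, and Y. Lin, "A Polynomial Dual Simplex Algorithm for the Generalized Circulation Problem," *Math. Programming* **91**, 271–288 (2002).
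7. W. S. Jewell, "Optimal Flow Through Networks with Gains," *Opns. Res.* **10**, 476–499 (1962).
8. G. Kalai, "Upper Bounds for the Diameter and Height of Graphs of Convex Polyhedra," *Discrete Comput. Geom.* **8**, 363–372 (1992).
9. V. Klee and D. W. Walkup, "The $d$-Step Conjecture for Polyhedra of Dimension $d<6$," *Acta Math.* **117**, 53–78 (1967).
10. J. B. Orlin, "A Polynomial Time Primal Network Simplex Algorithm for Minimum Cost Flows," *Math. Programming* **78**, 109–129 (1997).
11. F. Santos, "A Counterexample to the Hirsch Conjecture," *Ann. of Math.* **176**, 383–412 (2012).
12. R. E. Tarjan, "Dynamic Trees as Search Trees via Euler Tours, Applied to the Network Simplex Algorithm," *Math. Programming* **78**, 169–177 (1997).
13. M. J. Todd, "The Monotonic Bounded Hirsch Conjecture Is False for Dimension at Least 4," *Math. Opns. Res.* **5**, 599–601 (1980).
14. K. Truemper, "On Max Flows with Gains and Pure Min-Cost Flows," *SIAM J. Appl. Math.* **32**, 450–456 (1977).
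15. L. A. Végh, "A Strongly Polynomial Algorithm for Generalized Flow Maximization," *Math. Opns. Res.* **42**, 179–211 (2017).
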